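\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\und}{\mathsf{u}}

\begin{document}
\title[Hereditary Agreement of Stable and Preferred Semantics]{Hereditary Agreement of Stable and Preferred Semantics: Enumeration and Typical Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{abstract argumentation, stable semantics, preferred semantics, kernel-perfect digraph, asymptotic enumeration}

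\begin{abstract}
A finite argumentation framework has hereditary agreement if stable and preferred semantics agree in all of its subframeworks. Up to reversing the attacks, these frameworks are the kernel-perfect digraphs. We prove that their number on $n$ labelled arguments is $(\alpha+o(1))\,n!\,\mu^n\,3^{\binom n2}$ for some positive constants $\alpha$ and $\mu$. We also prove that in almost all of them, every strongly connected component of the asymmetric part of the attack relation has $O(\log n)$ arguments.

It follows that there is a polynomial-time sufficient condition for agreement which is met by almost all frameworks with hereditary agreement, although recognizing these frameworks exactly is coNP-hard. By contrast, a sufficient condition that is inherited by subframeworks either characterizes hereditary agreement or is met by an exponentially small proportion of these frameworks. The global well-foundedness conditions of Zhang and Liu, taken together, are also met by an exponentially small proportion. All proportions refer to the uniform distribution on labelled frameworks.
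\end{abstract}

\maketitle

\section{Introduction}

In an abstract argumentation framework \cite{Dung}, every stable extension is preferred, but a preferred extension may leave some arguments undecided. Whether this happens in a given finite framework is hard to tell, since agreement of the two semantics is $\Pi_2^p$-complete \cite{DBC}. Much work has therefore gone into conditions on the attack graph that guarantee agreement.

The classical conditions are Dung's limited controversiality \cite{Dung} and SCC-symmetry \cite{BaG}. Stable extensions are the kernels of the reversed attack graph, so the theorems of Richardson \cite{Ric}, Duchet \cite{Duc}, and Boros and Gurvich \cite{BoG} supply others. Recently, Zhang and Liu \cite{ZL} generalized several of these conditions by studying paths in the asymmetric part of the attack relation. They obtained two infinite sequences of well-foundedness conditions, and they asked for weaker conditions and for a better understanding of the scope of their method.

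There is a natural standard against which such conditions can be measured. Except for the second sequence in \cite{ZL}, all the conditions above are inherited by subframeworks. A condition of this kind guarantees agreement in every subframework, a property that we call \emph{hereditary agreement} and that graph theorists call kernel-perfectness. Let $\cH_n$ be the set of frameworks on $\{1,\dots,n\}$ with hereditary agreement. A tractable exact description of these frameworks is unlikely. Recognizing them is coNP-hard \cite{AH,BoG}, and finding a stable extension in one of them is PPAD-hard \cite{Csa}. This leaves two questions. How much of $\cH_n$ do the known conditions cover? Can a tractable condition cover nearly all of it?

We answer both questions by determining the size of $\cH_n$ and the structure of its typical members.
\begin{enumerate}
\item There are constants $\alpha,\mu>0$ and $0<q<1$ such that
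\[
|\cH_n|=\bigl(\alpha+O(q^n)\bigr)\,n!\,\mu^n\,3^{\binom n2}.
\]
The proportion of $\cH_n$ in which the asymmetric part has a strongly connected component with at least $s$ arguments is $O(nq^s)$ (Theorem \ref{thm:structure}).
\item For each $d>0$, some polynomial-time sufficient condition for agreement is met by all but a proportion $O(n^{-d})$ of $\cH_n$. When it is met, a stable extension can be found in polynomial time (Theorem \ref{thm:criterion}).
\item A sufficient condition that is inherited by subframeworks, and that misses even one framework with hereditary agreement, is met by an exponentially small proportion of $\cH_n$ (Theorem \ref{thm:inherited}). The same bound holds for the union of all the global well-foundedness conditions of \cite{ZL}, including the second sequence (Corollary \ref{cor:paths}).
\end{enumerate}
We do not determine the constants, or the degree of the polynomial in (2).

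These results play a role for kernel-perfect digraphs like that of the theorem of Pr\"omel and Steger \cite{PS} on typical perfect graphs. We are not aware of an earlier asymptotic count of kernel-perfect digraphs. Almost all digraphs have a kernel \cite{FdlV,Tom}, and kernels in some sparse families were enumerated in \cite{BLR}. The formula in (1) has the same shape as the one for acyclic digraphs, due to Robinson \cite{Rob} and Stanley \cite{Sta}. The closest structural work is that of K\"uhn, Osthus, Townsend and Zhao \cite{KOTZ}, who showed that almost all oriented graphs without a cyclic triangle are within $o(n^2)$ edges of being acyclic. Such an approximation says nothing about the size of components, because one backward edge can make a digraph strongly connected.

Our proof follows \cite{ZL} in separating asymmetric from symmetric attacks. It uses only three properties of hereditary agreement: it passes to subframeworks, it excludes cyclic triangles of asymmetric attacks, and it can be checked on the components of the asymmetric part. Three ideas are borrowed. The encoding of orientations by independent sets follows Collares, Kohayakawa, Morris and Mota \cite{CKMM}. The decomposition at posts comes from work on random partial orders \cite{ABBJ}. The argument showing that posts are unavoidable is modelled on Kesten's pattern theorem \cite{Kes}.

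Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:triangles} shows that frameworks without cyclic triangles usually have small separators, and Section \ref{sec:order} uses the separators to order the arguments. Section \ref{sec:posts} proves the Structure Theorem. Section \ref{sec:reach} applies it to agreement conditions, and Section \ref{sec:conclusion} lists open problems.

\section{Argumentation Frameworks and Hereditary Agreement}
\label{sec:prelim}

All frameworks in this paper are finite, and all classes of frameworks are closed under isomorphism.

\begin{defn}
An \emph{argumentation framework} is a pair $AF=\langle A,R\rangle$ with $R\subseteq A\times A$, where $Rab$ is read as ``$a$ attacks $b$''. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by members of $S$, and let $\und(S)=A\setminus(S\cup S^+)$. The set $S$ is
\begin{itemize}
\item \emph{conflict-free} if $S\cap S^+=\emptyset$;
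\item \emph{admissible} if it is conflict-free and every attacker of a member of $S$ lies in $S^+$;
\item a \emph{preferred extension} if it is a maximal admissible set;
\item a \emph{stable extension} if it is conflict-free and $\und(S)=\emptyset$.
\end{itemize}
The \emph{subframework} induced by $B\subseteq A$ is $AF{\downarrow}_B=\langle B,R\cap(B\times B)\rangle$. We say that $AF$ has \emph{hereditary agreement} if, in each of its subframeworks, every preferred extension is stable. The class of these frameworks is denoted by $\cH$.
\end{defn}

Two distinct arguments that attack each other are joined by a \emph{symmetric edge}. We write $a\to b$ if $a$ attacks $b$ and $b$ does not attack $a$. We then speak of a \emph{strict edge}, and call $a$ a \emph{predecessor} of $b$ and $b$ a \emph{successor} of $a$. An argument \emph{reaches} another if a path of strict edges, possibly of length $0$, leads from the first to the second. The classes of mutual reachability are the \emph{strict components}. A framework is \emph{triangle-free} if it is irreflexive and has no arguments with $a\to b\to c\to a$.

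The next lemma is known in kernel theory \cite{GN}. We include the proof because we shall use it as an algorithm.

\begin{lem}
\label{lem:components}
The following are equivalent.
\begin{enumerate}
\item $AF$ has hereditary agreement.
\item Every subframework of $AF$ has a stable extension.
\item $AF{\downarrow}_B$ has a stable extension whenever $B$ is contained in a strict component of $AF$.
\end{enumerate}
\end{lem}

\begin{proof}
Preferred extensions always exist, so (1) implies (2), and (2) clearly implies (3). Condition (3) passes to subframeworks. To derive (1), it therefore suffices to enlarge any admissible set $S$ of $AF$ with $\und(S)\ne\emptyset$.

Choose a strict component $B$ of $AF{\downarrow}_{\und(S)}$ that receives no strict edge from $\und(S)\setminus B$. By (3), $AF{\downarrow}_B$ has a stable extension $S'$, which is nonempty. The set $S$ does not attack $\und(S)$, so by admissibility $\und(S)$ does not attack $S$. Hence $S\cup S'$ is conflict-free. An attacker of $S'$ lies in $S^+$, in $B$, or in $\und(S)\setminus B$. In the second case $S'$ attacks it by stability, and in the third case the attack is symmetric. Thus $S\cup S'$ is admissible.
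\end{proof}

\begin{defn}
A class $\cC$ of frameworks is \emph{decomposable} if
\begin{enumerate}
\item it has a nonempty member and is closed under subframeworks;
\item all of its members are triangle-free; and
\item it contains every framework whose strict components induce members of $\cC$.
\end{enumerate}
We write $\cC_n$ for the set of members of $\cC$ with argument set $\{1,\dots,n\}$.
\end{defn}

\begin{example}
The class $\cH$ is decomposable. This follows from Lemma \ref{lem:components}, since neither a self-attacking argument nor a cycle $a\to b\to c\to a$ has a stable extension. The class of all triangle-free frameworks is decomposable as well.
\end{example}

The \emph{shadow} of an irreflexive framework records, for each pair of arguments, whether the pair carries no attack, a symmetric edge or a strict edge. It forgets the directions of the strict edges. The pairs carrying strict edges form an undirected graph $G$, the \emph{strict graph}. The words \emph{adjacent}, \emph{neighbour} and \emph{independent} always refer to this graph. In a uniformly random shadow, the pairs are edges of $G$ independently with probability $1/3$.

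The \emph{weight} of a family $\cA$ of irreflexive frameworks on a fixed set of $m$ arguments is
\[
w(\cA)=|\cA|\cdot3^{-\binom m2}.
\]
This is the expected number of members of $\cA$ with a uniformly random shadow. For a decomposable class $\cC$ we put
\[
c_n=\frac{w(\cC_n)}{n!},\qquad \mu=\limsup_{n\to\infty}c_n^{1/n}.
\]
We may order the arguments, join consecutive ones by forward strict edges, and give each other pair no attack, a symmetric edge or a forward strict edge. The result lies in $\cC$ and determines the order. Hence $c_n\ge3^{1-n}$ for $n\ge1$, and $\mu\ge1/3$. We prove in Section \ref{sec:order} that $\mu$ is finite.

We use the bounded differences inequality \cite{McD}: if $Y$ is a function of $N$ independent variables, and changing one of them changes $Y$ by at most $c$, then $\Pr(Y\le\mathbb{E}Y-t)\le\exp(-2t^2/(c^2N))$ for all $t\ge0$.

\section{Separators in Triangle-Free Frameworks}
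\label{sec:triangles}

We show in this section that a triangle-free framework can almost always be cut in two by deleting few arguments. The first step is to describe the strict edges at one argument economically.

\begin{lem}
\label{lem:fingerprint}
Let $v$ be an argument of a triangle-free framework. There is an independent set $X$ of successors of $v$ such that the successors of $v$ are exactly the arguments reachable from $X$ within the neighbourhood of $v$.
\end{lem}

\begin{proof}
Let $O$ be the set of successors of $v$. If $u\in O$, $u\to u'$ and $u'$ is a neighbour of $v$, then $u'\in O$, as otherwise $v\to u\to u'\to v$. Take a minimal $X\subseteq O$ from which all of $O$ is reachable within $O$. If $x\to x'$ for some $x,x'\in X$, then $x'$ could be omitted. So $X$ is independent.
\end{proof}

We call $X$ a \emph{fingerprint} of $v$. A triangle-free framework is determined by its shadow, a fingerprint of $v$, and the subframework obtained by deleting $v$.

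An unlikely shadow may belong to very many triangle-free frameworks, for example when its strict graph is bipartite. The next lemma shows that this does not make up for being very unlikely.

\begin{lem}
\label{lem:weighted}
Let $\cG$ be a family of graphs on a set $V$ of $m\ge2$ vertices, and let $p$ be the probability that a uniformly random shadow has its strict graph in $\cG$. The triangle-free frameworks on $V$ with strict graph in $\cG$ have weight at most
\[
p^{1/10}\exp\bigl(O(m\log^2m)\bigr),
\]
where the implied constant is absolute.
\end{lem}

\begin{proof}
We encode a triangle-free framework by deleting its arguments one at a time. Let $V_1=V$, and let $F_1$ be the graph on $V$ without edges. At step $i$, let $v_i$ be a vertex of maximum degree in $F_i[V_i]$, with ties broken by a fixed order of $V$, and let $d_i$ be this degree. Let $X_i$ be a fingerprint of $v_i$ in $AF{\downarrow}_{V_i}$. Put $V_{i+1}=V_i\setminus\{v_i\}$, and obtain $F_{i+1}$ from $F_i$ by adding all pairs inside $X_i$. Let $e_i$ be the number of these pairs that are new. Every added pair is counted in exactly one $d_j$, namely when its first end is deleted. Thus $\sum e_i=\sum d_i$.

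The code $\sigma=(X_1,\dots,X_m)$ determines all $v_i$ and $F_i$. Together with the shadow, it determines the framework. Let $E_\sigma$ be the event that, for every $i$, the set $X_i$ is independent and consists of neighbours of $v_i$. Then
\[
\Pr(E_\sigma)\le\prod_i(1/3)^{|X_i|}(2/3)^{e_i}.
\]
The weight to be bounded is at most
\[
\sum_\sigma\min\{p,\Pr(E_\sigma)\}\le p^{0.1}\sum_\sigma\Pr(E_\sigma)^{0.9}.
\]
Put $a=3^{-0.9}$ and $\theta=(1+a)(2/3)^{0.9}$, and note that $\theta<0.96$. Since $\sum e_i=\sum d_i$, we have
\begin{equation}
\label{eq:code}
\Pr(E_\sigma)^{0.9}\le\prod_ia^{|X_i|}\theta^{e_i}(1+a)^{-d_i}.
\end{equation}

Fix $X_1,\dots,X_{i-1}$, which fixes $F_i$, $v_i$ and $d_i$. We sum $a^{|X_i|}\theta^{e_i}$ over all $X_i\subseteq V_{i+1}$. Choose an integer $D=O(\log m)$ with $\theta^{D/2}\le1/m$. If every member of $X_i$ lies in more than $D$ new pairs, then $\theta^{e_i}\le m^{-|X_i|}$. These sets contribute at most $(1+1/m)^m<3$. Every other $X_i$ consists of some vertex $x$, at most $D$ further vertices, and a subset of the at most $d_i$ vertices joined to $x$ in $F_i[V_i]$. These sets contribute at most $(m+1)^{D+1}(1+a)^{d_i}$.

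Hence the $i$th factor in \eqref{eq:code}, summed over $X_i$, is at most $\exp(O(\log^2m))$. Summing over $X_m,\dots,X_1$ in turn proves the lemma.
\end{proof}

We can now disregard any property of the strict graph whose probability is small enough. We need three such properties.

\begin{defn}
Let $k=\lceil m^{0.01}\rceil$, $h=\lceil m^{0.88}\rceil$ and $r=\lceil m^{0.12}\rceil$. A graph on $m$ vertices is \emph{typical} if it satisfies the following conditions.
\begin{itemize}
\item[(T1)] Every independent set has fewer than $m^{0.51}$ vertices.
\item[(T2)] There is a set $U$ of at least $m/2$ vertices such that any two disjoint $k$-element subsets of $U$ are joined by at least $k^2/4$ edges.
\item[(T3)] There are no $h$ disjoint sets $J_1,\dots,J_h$ of size $100k$ such that, for each $i$, some $r$ disjoint pairs of vertices outside $J_i$ each have fewer than $2k$ common neighbours in $J_i$.
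\end{itemize}
\end{defn}

\begin{lem}
\label{lem:atypical}
The triangle-free frameworks on $m$ given arguments whose strict graph is not typical have weight at most $\exp(-\Omega(m^{1.01}))$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:weighted}, it suffices to show that each condition fails for a random shadow with probability $\exp(-\Omega(m^{1.01}))$. Condition (T1) fails with probability at most $2^m\exp(-\Omega(m^{1.02}))$.

If (T2) fails, then by repeated deletion we find $\lceil m/(4k)\rceil$ pairs of $k$-element sets, all disjoint, with each pair joined by fewer than $k^2/4$ edges. There are $m^{O(m)}$ choices for the sets. For each choice, the probability is $\exp(-\Omega(k^2\cdot m/k))$.

For (T3), there are again $m^{O(m)}$ choices for the sets and the pairs, since $m\le hr=O(m)$. Fix one. Let $Y$ be the sum, over all $i$ and all pairs chosen for $i$, of the number of common neighbours in $J_i$. Then $\mathbb{E}Y=100khr/9$, whereas a violation gives $Y<2khr$. The variable $Y$ depends on at most $200khr$ potential edges. A potential edge $xy$ is relevant only when one end lies in some $J_i$ and the other lies in a pair chosen for that $i$. It therefore changes $Y$ by at most $2$. So the probability of a violation is $\exp(-\Omega(khr))$.
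\end{proof}

The next lemma provides a long sequence of arguments, against which all other arguments can then be located.

\begin{lem}
\label{lem:acyclic}
Let $m$ be sufficiently large, and let $AF$ be a triangle-free framework on $m$ arguments with a set $U$ as in {\rm(T2)}. Then $U$ contains a sequence of at least $m^{0.9}$ distinct arguments such that every strict edge between two of them points forward.
\end{lem}

\begin{proof}
By averaging over $k$-element subsets, the edge density is at least $1/4$ between any two disjoint subsets of $U$ of size at least $k$, and inside any subset of $U$ of size at least $2k$. Consequently, if $W\subseteq U$ and $d\ge k$, then fewer than $9d$ members of $W$ have fewer than $d$ predecessors in $W$. Otherwise these members would have, on average, at least $(9d-1)/8\ge d$ predecessors among themselves. The same holds for successors.

Put $K=400\cdot4^{1000}$. We claim that every $W\subseteq U$ of size $N\ge Kk$ has disjoint subsets $W_1,W_2$ such that
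\begin{itemize}
\item $|W_1|,|W_2|\ge N/40$ and $|W_1|+|W_2|\ge0.999N$;
\item every member of $W_2$ has fewer than $k$ successors in $W_1$.
\end{itemize}

Taking $d=N/20$ above, we find $v\in W$ whose sets $I$ and $O$ of predecessors and successors in $W$ both have size at least $N/20$. For $u\in W$, let $g(u)$ be the number of predecessors of $u$ in $O$. Since $AF$ is triangle-free, $g$ vanishes on $I$. Taking $d=N/400$ for the set $O$, we see that $g(u)\ge N/400\ge4^{1000}k$ for at least $N/40$ members $u$ of $O$. For some $j\in\{0,\dots,999\}$, at most $N/1000$ members of $W$ satisfy $4^jk\le g(u)<4^{j+1}k$. Put
\[
W_1=\{u\in W:g(u)<4^jk\},\qquad W_2=\{u\in W:g(u)\ge4^{j+1}k\}.
\]
These sets have the required sizes. Let $b\in W_2$, and let $S$ be the set of its predecessors in $O$. Suppose that $b\to a$ with $a\in W_1$. Then $a\notin S$, and every neighbour of $a$ in $S$ is a predecessor of $a$, because $AF$ is triangle-free. So $a$ has at most $g(a)<|S|/4$ neighbours in $S$. By the density bound, there are fewer than $k$ such arguments $a$. This proves the claim.

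Both sets have size at most $39N/40$, and so
\[
|W_1|^{0.95}+|W_2|^{0.95}\ge0.999\,(40/39)^{0.05}N^{0.95}\ge N^{0.95}.
\]
Starting from $U$, replace any set $W$ of size at least $Kk$ by $W_1$ followed by $W_2$, until all sets are smaller than $Kk$. This recursion has depth $O(\log m)$. By the last inequality, at least $|U|^{0.95}$ arguments remain. List them set by set. Each has $O(k\log m)$ successors earlier in the list, so the backward edges form a graph of average degree $O(k\log m)$. By Tur\'an's theorem, some subsequence of length $\Omega(m^{0.95}/(k\log m))$ spans no backward edge. This length exceeds $m^{0.9}$ for large $m$.
\end{proof}

\begin{prop}
\label{prop:separator}
Let $m$ be sufficiently large, and let $AF$ be a triangle-free framework on a set $P$ of $m$ arguments whose strict graph is typical. Then $P$ has a partition $(P^-,T,P^+)$ such that $|P^-|,|P^+|\ge m^{0.88}$, $|T|\le m^{0.13}$, and no strict edge leads from $P^+$ to $P^-$.
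\end{prop}

\begin{proof}
Cut consecutive blocks $J_1,\dots,J_{4h}$ of size $100k$ from the sequence in Lemma \ref{lem:acyclic}. We give each $t\in P$ an index $b(t)$ such that $t$ has fewer than $k$ successors in the blocks before $J_{b(t)}$, and fewer than $k$ predecessors in the blocks after it. For $t\in J_i$, put $b(t)=i$. For any other $t$, let $b(t)$ be the least $i$ such that $t$ has at least $k$ successors in $J_1\cup\dots\cup J_i$, or $4h$ if there is no such $i$. If $t$ had $k$ predecessors in later blocks, (T2) would give an edge between one of those successors $x$ and one of these predecessors $y$. This edge points forward, so $t\to x\to y\to t$, which is impossible.

Suppose that $s\to t$ and $b(t)<i<b(s)$. Then $s,t\notin J_i$. A common neighbour $u\in J_i$ is a successor of $s$ or a predecessor of $t$, as otherwise $t\to u\to s\to t$. So $s$ and $t$ have fewer than $2k$ common neighbours in $J_i$.

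For each $i$ with $h<i\le3h$, choose a maximal family of disjoint strict edges of this kind. By (T3), more than $h$ of these families have fewer than $r$ edges. Among the corresponding indices, choose $i$ such that at most $m/h\le r$ arguments $t$ have $b(t)=i$. Let $T$ consist of these arguments and the ends of the edges chosen for $i$. Then $|T|\le3r\le m^{0.13}$. Let $P^-$ and $P^+$ consist of the remaining arguments with $b(t)<i$ and $b(t)>i$, respectively. By maximality, no strict edge leads from $P^+$ to $P^-$. Each of the two sets has at least $100kh-2r\ge m^{0.88}$ members.
\end{proof}

\section{From Separators to a Linear Order}
\label{sec:order}

Throughout this section and the next, $\cC$ is a fixed decomposable class, and $c_n$ and $\mu$ refer to it. When the arguments are linearly ordered, we identify them with their ranks $1,\dots,n$.

\begin{defn}
In a linear order of the arguments, an interval $[t,s]$ with $t<s$ is \emph{weak} if fewer than $(s-t)/100$ arguments $u$ with $t<u<s$ satisfy $t\to u\to s$. The order is \emph{$L$-tidy} if the weak intervals with $s-t\ge L$ together cover at most $n/20$ arguments.
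\end{defn}

Our aim is to show that members of $\cC_n$ without a tidy order are rare. To construct the order, fix a large integer $M$, and let $AF\in\cC_n$ with $n>M$. We divide the arguments recursively, starting with the set of all of them. If a part $P$ has more than $M$ arguments and induces a typical strict graph, we \emph{split} it as in Proposition \ref{prop:separator} and continue with $P^-$ and $P^+$. The members of $T$ are called \emph{exceptional}, and $P$ is their \emph{home}. Any other part is a \emph{leaf}, and is the home of its members. A leaf is \emph{large} if it has more than $M$ arguments, in which case its strict graph is not typical.

We list the arguments so that every split part appears as $P^-,T,P^+$ and the labels increase within each leaf. This also orders the leaves from left to right. For each exceptional argument $t$ with home $P$, we choose two objects.
\begin{itemize}
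\item The first is a fingerprint of $t$ in the subframework formed by $P^-$, $P^+$, $t$ and the members of $T$ listed before $t$. By (T1), it has fewer than $|P|^{0.51}$ members.
\item The second is an \emph{anchor} $y(t)$. If some leaf inside $P$ contains a predecessor of $t$, then $y(t)$ is such a predecessor in the rightmost possible leaf. Otherwise $y(t)=t$.
\end{itemize}
The \emph{scheme} of $AF$ consists of the recursive division, the fingerprints and the anchors, all expressed in terms of positions in the list. The \emph{outer shadow} is the shadow restricted to the pairs of positions that do not lie in a common leaf.

\begin{lem}
\label{lem:schemes}
Let $\varepsilon>0$, and let $M$ be sufficiently large in terms of $\varepsilon$.
\begin{enumerate}
\item Every leaf has at least $M^{0.88}$ arguments, and at most $\varepsilon n$ arguments are exceptional.
\item At most $2e^{\varepsilon n}$ schemes arise from $\cC_n$.
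\item A member of $\cC_n$ is determined by its scheme, its list, its outer shadow and the subframeworks on its leaves.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The bound on leaves follows from Proposition \ref{prop:separator}. Define the \emph{cost} of a scheme as the sum of $|P|^{0.7}$ over all split parts $P$. If $Q$ is the smaller of $P^-$ and $P^+$, then $|P|^{0.7}\le|Q|^{0.8}$. Charge $|Q|^{-0.2}$ to each member of $Q$. The successive sets $Q$ that contain a given argument shrink by a factor of at least $2$, and each has at least $M^{0.88}$ members. So each argument is charged $O(M^{-0.17})$ in total, and the cost is at most $\varepsilon n$. The number of exceptional arguments is at most the cost.

(2) When a part of size $m>M$ is split, the number of choices for the three sizes, the fingerprints and the anchors is at most $\exp(O(m^{0.64}\log m))\le\frac14\exp(m^{0.7})$. Let $f(m)$ be the sum of $e^{-\text{cost}}$ over all schemes that can arise on a part of size $m$. The part is either a leaf or split, so induction gives $f(m)\le1+\frac14\cdot2\cdot2=2$. Since every cost is at most $\varepsilon n$, the bound follows.

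(3) Suppose that the subframeworks on $P^-$ and $P^+$ are known. The strict edges between these sets point from $P^-$ to $P^+$, so the shadow determines the subframework on their union. The members of $T$ can then be added one at a time by means of their fingerprints.
\end{proof}

For a leaf $Q$, put $c(Q)=c_{|Q|}$ if $Q$ is not large. If $Q$ is large, let $c(Q)=\exp(-\Omega(|Q|^{1.01}))$ be the bound in Lemma \ref{lem:atypical}. Let $\cA\subseteq\cC_n$. Suppose that, for each scheme $\Sigma$, the outer shadows of the members of $\cA$ with scheme $\Sigma$ lie in a set of probability at most $p_\Sigma$. At most $n!/\prod_Q|Q|!$ lists are compatible with a scheme, so Lemma \ref{lem:schemes}(3) gives
\begin{equation}
\label{eq:master}
\frac{w(\cA)}{n!}\le\sum_\Sigma p_\Sigma\prod_{Q\text{ a leaf of }\Sigma}c(Q).
\end{equation}

We now attach each argument $t$ to a leaf $\ell(t)$. If $t$ is not exceptional, let $\ell(t)$ be its own leaf and put $y(t)=t$. If $t$ is exceptional, let $\ell(t)$ be the leaf of $y(t)$ when $y(t)\ne t$, and the leftmost leaf inside its home otherwise.

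\begin{lem}
\label{lem:anchors}
Let $u$ be an argument that is not exceptional, and let $t$ be any argument.
\begin{enumerate}
\item If $\ell(t)<\ell(u)$ and $u$ is adjacent to $t$, then $t\to u$.
\item If $\ell(u)<\ell(t)$ and $u$ is adjacent to both $t$ and $y(t)$, then $u\to t$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P$ be the home of $t$. Suppose first that $u\notin P$. Since $u$ is not exceptional, $u$ and $P$ lie on different sides of some split. A strict edge between $u$ and $t$ therefore points from left to right. As $\ell(t)$ lies inside $P$, both statements follow.

Now let $u\in P$ and $\ell(u)\ne\ell(t)$, so that $t$ is exceptional. Statement (1) holds by the choice of the anchor. In (2), the leaf $\ell(t)$ is not the leftmost one in $P$, so $y(t)\to t$. The first paragraph, applied to $y(t)$, gives $u\to y(t)$. Since $AF$ is triangle-free, $u\to t$.
\end{proof}

\begin{prop}
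\label{prop:tidy}
The number $\mu$ is finite. Moreover, there are an integer $L\ge1$ and a constant $\eta>0$ such that the members of $\cC_n$ without an $L$-tidy order have weight $O(n!\,\mu^ne^{-\eta n})$.
\end{prop}

\begin{proof}
For a fixed $M$, there is $C\ge1$ with $c(Q)\le C^{|Q|}$ for all leaves. Taking $p_\Sigma=1$ in \eqref{eq:master} gives $c_n\le2e^{\varepsilon n}C^n$. Hence $\mu$ is finite.

Put $\varepsilon=10^{-7}$ and $L=M/\varepsilon$. Choose $M$ so large that Lemma \ref{lem:schemes} applies, that $(eL/2)^{2/L}\le e^{\varepsilon}$, that $c_m\le(\mu e^\varepsilon)^m$ for all $m\ge M^{0.88}$, and that $c(Q)\le(\mu/e)^{|Q|}$ for large leaves $Q$. Let $\beta$ be the total size of the large leaves in a scheme. The leaves contain between $(1-\varepsilon)n$ and $n$ arguments, and $\mu\ge1/3$. Therefore
\begin{equation}
\label{eq:leaves}
\prod_Qc(Q)\le\mu^ne^{3\varepsilon n-\beta}.
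\end{equation}

Order the arguments by $\ell$, breaking ties by position in the list. This order of the positions depends only on the scheme. Let $\cA$ be the family of frameworks for which it is not $L$-tidy. For schemes with $\beta\ge n/200$, we take $p_\Sigma=1$. It remains to bound $p_\Sigma$ for a scheme with $\beta<n/200$.

Consider a member of $\cA$ with this scheme. Among its weak intervals with $s-t\ge L$, take a minimal subfamily with the same union, and sort it by left ends. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. Hence there are disjoint weak intervals $[t_i,s_i]$ with $s_i-t_i\ge L$ that cover $N\ge n/40$ arguments. Such a family is determined by its at most $2n/L$ ends, so there are at most $(eL/2)^{2n/L}\le e^{\varepsilon n}$ possibilities for it. Fix one.

Call $u$ a \emph{candidate} for $[t_i,s_i]$ if $u$ is not exceptional and $\ell(t_i)<\ell(u)<\ell(s_i)$. Any other argument in this interval is exceptional or lies in one of the leaves $\ell(t_i)$ and $\ell(s_i)$. The number of covered arguments that are not candidates is thus at most
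\[
\varepsilon n+\beta+2Mn/L\le n/100\le N/2.
\]
A candidate $u$ \emph{succeeds} if it is adjacent to $t_i$, $s_i$ and $y(s_i)$. By Lemma \ref{lem:anchors}, we then have $t_i\to u\to s_i$. Since the intervals are weak, fewer than $N/100$ candidates succeed.

In a uniformly random outer shadow, each candidate succeeds with probability at least $1/27$. None of the arguments $t_i,s_i,y(s_i)$ is a candidate for any interval, because $t_i$ or $s_i$ would then lie in the interior of that interval. So different candidates use different pairs, and they succeed independently. There are between $N/2$ and $N$ candidates, so the probability that fewer than $N/100$ succeed is at most
\[
\exp\bigl(-2N(1/54-1/100)^2\bigr)\le e^{-N/7000}\le e^{-n/280000}.
\]
We may therefore take $p_\Sigma=e^{\varepsilon n-n/280000}$.

For both kinds of scheme, $p_\Sigma e^{-\beta}\le e^{\varepsilon n-n/280000}$. By \eqref{eq:master}, \eqref{eq:leaves} and Lemma \ref{lem:schemes}(2),
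\[
w(\cA)/n!\le2\mu^ne^{5\varepsilon n-n/280000}.
\]
Since $5\varepsilon<1/280000$, the proposition follows.
\end{proof}

\section{The Structure Theorem}
\label{sec:posts}

A tidy order still allows short backward edges, and these could link up to form one large strict component. We now show that they very rarely do.

\begin{defn}
An argument $v$ is a \emph{post} if it lies on no cycle of strict edges, and every other argument either reaches $v$ or is reached from $v$.
\end{defn}

\begin{thm}[Gap Theorem]
\label{thm:gap}
For every decomposable class $\cC$, there is $\eta>0$ such that the members of $\cC_n$ with at most two posts have weight $O(n!\,\mu^ne^{-\eta n})$.
\end{thm}

\begin{proof}
Take $L$ from Proposition \ref{prop:tidy}, and let $n$ be large. It suffices to bound the weight of the family $\cA$ of members of $\cC_n$ that have at most two posts and an $L$-tidy order. Fix such an order for each of them. We shall insert $j\ge1$ new posts in many ways, and show that each outcome arises in few ways.

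\emph{Clean windows.} Let $AF\in\cA$. Cut its order into $\lfloor n/(2L)\rfloor$ consecutive \emph{windows} of $2L$ arguments, ignoring any remainder. A window is \emph{clean} if it meets no weak interval with $s-t\ge L$. The union of these intervals consists of maximal runs of consecutive arguments, each of some size $\lambda>L$. Such a run meets at most $\lambda/(2L)+2\le5\lambda/(2L)$ windows. So at most $n/(8L)$ windows are not clean, and at least $n/(4L)$ are clean. We shall use the following property repeatedly.
\begin{itemize}
\item[$(*)$] If $s-t\ge L$ and $[t,s]$ meets a clean window, then at least $(s-t)/100$ arguments $u$ with $t<u<s$ satisfy $t\to u\to s$. In particular, $s\to t$ does not hold.
\end{itemize}

\emph{Inserting posts.} Choose $j$ clean windows $Z_i=\{x_i-L+1,\dots,x_i+L\}$, where $x_1<\dots<x_j$. Put $x_0=0$ and $x_{j+1}=n$, and call the sets $A_i=\{x_i+1,\dots,x_{i+1}\}$, for $0\le i\le j$, \emph{segments}. Reverse every strict edge that leads from a later segment to an earlier one. By $(*)$, if $s\to t$ in $AF$ and $t\le x_i<s$, then $s,t\in Z_i$.

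Next, place a new argument $v_i$ between $x_i$ and $x_i+1$, for $1\le i\le j$. Give it strict edges from the $L$ arguments in the left half of $Z_i$, and to the $L$ arguments in the right half. Every other pair that contains a new argument receives no attack, a symmetric edge or a forward strict edge, in any way. Call the result $AF'$.

All forward edges of $AF$ are kept, and the segments induce the same subframeworks as before. Each strict component of $AF'$ is a new argument or lies in a segment. Hence $AF'\in\cC$.

Each $v_i$ is a post of $AF'$. It lies on no strict cycle. An old argument $t\le x_i$ is a predecessor of $v_i$ if it lies in $Z_i$, and otherwise it reaches $x_i$ by $(*)$. An earlier new argument has such an old argument as a successor. So all earlier arguments reach $v_i$, and in the same way $v_i$ reaches all later arguments.

\emph{The framework $AF'$ has few posts.} Let $p\in A_i$ be a post of $AF'$ at distance at least $L$ from every chosen window. We show that $p$ is a post of $AF$. By $(*)$, in $AF$ all earlier segments reach $p$, and $p$ reaches all later segments. A strict path of $AF'$ between two members of $A_i$ stays in $A_i$, so it is also a path of $AF$. Thus every argument of $AF$ reaches $p$ or is reached from $p$.

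Let $D$ consist of the later segments and the arguments other than $p$ that $p$ reaches within $A_i$. We check that every strict edge of $AF$ starting in $D\cup\{p\}$ ends in $D$. There are three ways in which this could fail.
\begin{itemize}
\item The edge starts in $A_i$ and ends at $p$. Then $p$ lies on a strict cycle within $A_i$, which is impossible for a post of $AF'$.
\item The edge starts at $z\in A_i$ and ends in an earlier segment. Then $z\in Z_i$, so $z\ne p$, and $z$ reaches $p$ within $A_i$ by $(*)$. This again gives a strict cycle through $p$ within $A_i$.
\item The edge starts in a later segment and ends at some $z\le x_{i+1}$. Then $z$ lies in the left half of $Z_{i+1}$, so $z\in D$ by $(*)$.
\end{itemize}
Hence $p$ lies on no strict cycle of $AF$, and is a post of $AF$. It follows that $AF'$ has at most $2+j+4Lj\le7Lj$ posts.

\emph{Recovering $AF$.} Given $AF'$, there are at most $2^{7Lj}$ possibilities for the set of new arguments. This set determines, through reachability, the order of $v_1,\dots,v_j$, the set $B_i$ of old arguments before $v_i$, and $x_i=|B_i|$.

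Let $Y_i$ be the set of members of $B_i$ that have fewer than $2L$ successors in $B_i$, computed in $AF'$. By $(*)$, an argument in the left half of $Z_i$ has fewer than $L$ earlier successors, so it belongs to $Y_i$. Again by $(*)$, an argument $t$ with $x_i-t\ge200L$ does not belong to $Y_i$. Thus $Y_i$ is a known set of at most $200L$ arguments that contains the left half of $Z_i$. Counting predecessors among the old arguments after $v_i$ gives a similar set for the right half. There are therefore at most $2^{(200L)^2j}$ possibilities for the set of reversed edges, and this set determines $AF$.

\emph{Counting.} Give $v_1,\dots,v_j$ distinct labels from $\{1,\dots,n+j\}$, in one of $(n+j)!/n!$ ways, and give the old arguments the remaining labels in the order of their old labels. Counting all choices, we obtain
\[
|\cA|\binom{\lceil n/(4L)\rceil}{j}\,3^{\binom{n+j}2-\binom n2-2Lj}\,\frac{(n+j)!}{n!}\le2^{(7L+40000L^2)j}\,|\cC_{n+j}|.
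\]
For $j\le n/(4L)$, the binomial coefficient is at least $(n/(4Lj))^j$. So, with a constant $K$ that depends only on $L$,
\[
w(\cA)/n!\le(Kj/n)^j\,c_{n+j}.
\]
Take $j=\lceil\delta n\rceil$, where $0<\delta<1/(8L)$ and $2K\mu\delta\le1/e$. By the definition of $\mu$, we have $c_{n+j}\le\mu^{n+j}e^{o(n)}$. Hence $w(\cA)/n!\le\mu^ne^{-\delta n+o(n)}$, as required.
\end{proof}

Consider a member of $\cC$ with at least one post. Reachability orders its posts as $v_1,\dots,v_r$, and divides the other arguments into sets $B_0,\dots,B_r$, where $B_i$ consists of the arguments reached from exactly $i$ posts. Strict edges between different terms of the sequence
\[
B_0,\ \{v_1\},\ B_1,\ \dots,\ \{v_r\},\ B_r
\]
point forward, since a backward edge would close a cycle through a post. The \emph{pieces} of the framework are the subframeworks induced by $B_0\cup\{v_1\}$, by $\{v_i\}\cup B_i\cup\{v_{i+1}\}$ for $0<i<r$, and by $\{v_r\}\cup B_r$.

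A strict path between two members of a piece stays in that piece. It follows that the posts of a piece are exactly the $v_i$ that it contains. So the first piece is \emph{initial}: it has exactly one post, which is reached from all of its arguments. The last piece is \emph{final}: it has exactly one post, which reaches all of its arguments. Each other piece is a \emph{middle} piece: it has exactly two posts, of which the first reaches all of its arguments and the second is reached from all of them.

Conversely, take an initial piece, any number of middle pieces and a final piece, all in $\cC$, and glue them in a row at their posts. Give each pair of arguments that do not share a piece no attack, a symmetric edge or a forward strict edge. The result lies in $\cC$, and its pieces are exactly the given ones.

\begin{thm}[Structure Theorem]
\label{thm:structure}
Let $\cC$ be a decomposable class, such as $\cH$. There are constants $\alpha,\mu>0$ and $0<q<1$ for which the following hold.
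\begin{enumerate}
\item $|\cC_n|=\bigl(\alpha+O(q^n)\bigr)\,n!\,\mu^n\,3^{\binom n2}$.
\item Uniformly for $1\le s\le n$, all but a proportion $O(nq^s)$ of the members of $\cC_n$ have a post and have fewer than $s$ arguments in each piece, hence also in each strict component.
\item For every $AF_0\in\cC$, the proportion of members of $\cC_n$ with no subframework isomorphic to $AF_0$ is exponentially small in $n$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Consider the members of $\cC_m$ that have no post, that are initial pieces, that are middle pieces, and that are final pieces. Let $a_m$, $i_m$, $f_m$ and $t_m$ be the weights of these four families, each divided by $m!$. Put
\[
I(z)=\sum_{m\ge1}i_mz^m,\qquad F(z)=\sum_{m\ge2}f_mz^{m-1},\qquad T(z)=\sum_{m\ge1}t_mz^{m-1}.
\]
A middle piece with $m$ arguments adds $m-1$ new ones. The middle pieces on a given set of $m$ arguments with a given first post have weight $(m-1)!\,f_m$. So $F$ is the exponential generating function for adding a middle piece, and likewise $T$ is that for adding a final piece. A pair that lies in no piece has three possible states and contributes a factor $1$ to the weight. The decomposition into pieces therefore gives
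\begin{equation}
\label{eq:renewal}
\sum_nc_nz^n=\sum_na_nz^n+\frac{I(z)\,T(z)}{1-F(z)}.
\end{equation}

The rest is the usual analysis of a supercritical sequence \cite{FS}. The left side has radius of convergence $\rho=1/\mu$. By Theorem \ref{thm:gap}, the coefficients $a_m,i_m,f_m,t_m$ are $O(\mu^me^{-\eta m})$, so their series converge for $|z|<\rho e^\eta$. They are nonnegative, and $i_1=t_1=1$ and $f_2=1/3$. If $F(\rho)<1$, the left side of \eqref{eq:renewal} would converge beyond $\rho$. If $F(\rho)>1$, it would diverge before $\rho$. Hence $F(\rho)=1$.

Since $f_2>0$, the point $\rho$ is the only zero of $1-F$ with $|z|\le\rho$. It is a simple zero because $F'(\rho)>0$. So in a slightly larger disc, the only singularity of \eqref{eq:renewal} is a simple pole at $\rho$. This gives (1) with $\alpha=I(\rho)T(\rho)/(\rho F'(\rho))$.

(2) By (1), the frameworks without a post form a proportion $O(e^{-\eta n})$. Let $I_s$, $F_s$ and $T_s$ be the parts of $I$, $F$ and $T$ with $m\ge s$. Each is $O(e^{-\eta s})$ at $z=\rho$. Frameworks with a marked piece of size at least $s$ are counted by
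\[
I_s\cdot\frac{T}{1-F}+F_s\cdot\frac{IT}{(1-F)^2}+T_s\cdot\frac{I}{1-F}.
\]
In each of the three fractions, the coefficient of $z^m$ is $O((m+1)\mu^m)$. So the coefficient of $z^n$ in the sum is $O(n\mu^ne^{-\eta s})$. This proves (2), after increasing $q$ to $e^{-\eta}$ if necessary.

(3) We may assume that $AF_0$ is nonempty. Add an isolated argument to it. Then add a new predecessor of all arguments, and finally a new successor of all arguments. The result is a middle piece in $\cC$ that contains $AF_0$. The frameworks that do not use this middle piece are counted by the right side of \eqref{eq:renewal}, with one coefficient of $F$ strictly decreased. The modified series takes a value below $1$ at $\rho$. So the generating function for these frameworks converges beyond $\rho$, and (3) follows from (1).
\end{proof}

\section{The Reach of Agreement Conditions}
\label{sec:reach}

We now apply the Structure Theorem to $\cH$. Our first application is a tractable condition that covers almost all of this class.

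\begin{thm}
\label{thm:criterion}
For every $d>0$ there is a constant $K$ with the following properties. Consider the condition, on a framework with $n$ arguments, that every strict component has at most $1+K\log n$ arguments and that every subset of a strict component induces a subframework with a stable extension.
\begin{enumerate}
\item The condition can be decided in polynomial time.
\item It implies hereditary agreement. When it holds, every admissible set can be extended to a stable extension in polynomial time.
\item It holds for all but a proportion $O(n^{-d})$ of the members of $\cH_n$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $K$ with $K\log(1/q)\ge d+1$, where $q$ is given by Theorem \ref{thm:structure} for $\cH$. Then (3) follows from Theorem \ref{thm:structure}(2) and Lemma \ref{lem:components}. For (1), compute the strict components. If they are small enough, inspect all pairs $S\subseteq B$ of subsets of each component. There are at most $3^{1+K\log n}$ such pairs per component. Hereditary agreement follows from Lemma \ref{lem:components}. The proof of that lemma enlarges an admissible set by a search among the subsets of one strict component, and at most $n$ enlargements lead to a stable extension.
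\end{proof}

The condition in Theorem \ref{thm:criterion} is not inherited by subframeworks in its stated form, since its size bound depends on $n$. The next result shows that, unless $\mathrm{P}=\mathrm{NP}$, no inherited condition can do the same job.

\begin{thm}
\label{thm:inherited}
Let $\mathcal{D}$ be a class of frameworks that is closed under subframeworks and in whose members stable and preferred semantics agree. Then either $\mathcal{D}=\cH$, or $\mathcal{D}$ contains an exponentially small proportion of $\cH_n$. If membership in $\mathcal{D}$ can be decided in polynomial time, then the second alternative holds unless $\mathrm{P}=\mathrm{NP}$.
\end{thm}

\begin{proof}
We have $\mathcal{D}\subseteq\cH$. If $AF_0\in\cH\setminus\mathcal{D}$, then no member of $\mathcal{D}$ has a subframework isomorphic to $AF_0$, and Theorem \ref{thm:structure}(3) applies.

A digraph whose underlying graph is perfect is kernel-perfect exactly when each of its cliques has a kernel \cite{BoG}. Deciding the latter property for such digraphs is coNP-complete \cite[Corollary 11]{AH}. So membership in $\cH$ is coNP-hard, which gives the last statement.
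\end{proof}

\begin{example}
\label{ex:hexagon}
Take the strict cycle $a_0\to a_1\to\dots\to a_5\to a_0$. Add a symmetric edge between $a_0$ and $a_2$, and another between $a_3$ and $a_5$. The set $\{a_0,a_3\}$ is stable, and no proper subframework has a strict cycle. By Lemma \ref{lem:components}, the framework belongs to $\cH$.

It has an odd cycle with only one symmetric edge. So it fails the conditions of Dung, Richardson and Duchet, and it is not SCC-symmetric. A cycle of five symmetric edges belongs to $\cH$ and fails the condition of Boros and Gurvich, since its underlying graph is not perfect. By Theorem \ref{thm:inherited}, these conditions together cover an exponentially small proportion of $\cH_n$.
\end{example}

We turn to the conditions of Zhang and Liu \cite{ZL}, in which paths may repeat arguments. For a set $\cP$ of paths, $a\prec^{\cP}b$ means that $\cP$ contains a path from $a$ to $b$, and also a path to $b$ from some argument attacked by $a$. For finite irreflexive frameworks, they prove agreement when $\prec^{\cP}$ is well-founded and $\cP$ is one of the sets $\mathcal{E}$, $\mathcal{O}$, $\cP_i$ or $\cS_i$, with $i\in\mathbb{N}$. Here $\mathcal{E}$ and $\mathcal{O}$ consist of all even and all odd paths, and $\cP_i$ consists of the strict paths of lengths $i,i+2,i+4,\dots$. The set $\cS_i\subseteq\cP_i$ is defined by minimality requirements with respect to inclusion between sets of attackers. We need only the fact that $\cS_i=\cP_i$ when no argument's set of attackers is properly contained in that of another.

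\begin{cor}
\label{cor:paths}
The proportion of members of $\cH_n$ in which at least one of the relations $\prec^{\mathcal{E}}$, $\prec^{\mathcal{O}}$, $\prec^{\cP_i}$ and $\prec^{\cS_i}$, with $i\in\mathbb{N}$, is well-founded is exponentially small in $n$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:structure}(3), we may assume that the framework of Example \ref{ex:hexagon} occurs as a subframework. By winding around its strict cycle, we get $a_0\prec^{\cP_i}a_0$ for all even $i$, and $a_0\prec^{\cP_i}a_3\prec^{\cP_i}a_0$ for all odd $i$. So no $\prec^{\cP_i}$ is well-founded. Since $\cP_0\subseteq\mathcal{E}$ and $\cP_1\subseteq\mathcal{O}$, neither $\prec^{\mathcal{E}}$ nor $\prec^{\mathcal{O}}$ is well-founded.

It remains to show that inclusions between sets of attackers are exponentially rare. By Theorem \ref{thm:structure}(2), we may assume that there is a post and that all pieces have at most $n/8$ arguments. Condition on the sequence of labelled pieces. The pairs that lie in no piece then take their three states uniformly and independently. For distinct $x$ and $y$, at least $n/2$ arguments $z$ share no piece with either. With probability $1/9$, such a $z$ has a symmetric edge to $x$ and no attack to or from $y$. So the probability of an inclusion for some $x$ and $y$ is at most $n^2(8/9)^{n/2}$.
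\end{proof}

Finally, we explain why we have measured conditions against hereditary agreement. Agreement alone holds in almost all irreflexive frameworks, so it imposes no typical structure.

\begin{prop}
The proportion of irreflexive frameworks on $\{1,\dots,n\}$ in which every preferred extension is stable tends to $1$.
\end{prop}

\begin{proof}
In a uniformly random irreflexive framework, the attacks are present independently with probability $1/2$. With probability tending to $1$ there is a stable extension \cite{FdlV,Tom}, and then $\emptyset$ is not preferred.

Let $S$ be a preferred extension of size $k\ge1$ that is not stable. By the proof of Lemma \ref{lem:components}, $\und(S)$ contains a strict cycle, and hence at least three arguments. There is no attack in either direction between $S$ and $\und(S)$. Put $t=n2^{-k}$. The expected number of such sets $S$ is at most
\[
\binom nk2^{-k(k-1)}\cdot n^3\,64^{-k}\,(1-2^{-k}+4^{-k})^{n-k-3}\le\frac{(2t)^k}{k!}\cdot t^3\,8^{-k}\,e^{1-t/2}.
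\]
Since $(t/3)^k/k!\le e^{t/3}$, this is at most $t^3e^{1-t/6}(3/4)^k$. The factor $t^3e^{1-t/6}$ is bounded, and it tends to $0$ for each fixed $k$ as $n\to\infty$. So the sum over $k$ tends to $0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to two constants, the asymptotic number of finite frameworks in which stable and preferred semantics agree hereditarily. A typical such framework is a row of pieces of size $O(\log n)$, with random symmetric edges and random forward strict edges between the pieces. Every fixed member of $\cH$ occurs in it, which is why the earlier conditions considered here almost never apply. The pieces are small enough for exhaustive search, which is why a polynomial-time condition almost always applies.

Several questions remain. Our proof gives no useful numerical value for $\mu$ or $q$, and a good bound on $q$ would show how practical the test in Theorem \ref{thm:criterion} is. We also do not know whether the largest strict component typically has order $\log n$ or is smaller. By Theorem \ref{thm:structure}(3), applied to long even cycles, its size is unbounded.

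The uniform distribution favours dense attack relations. It would be interesting to find the typical structure of frameworks with hereditary agreement and a prescribed small number of attacks, and to learn at which density the path-based conditions cease to cover a positive proportion of them.

\end{document}
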